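# Near-optimal full-low evaluation methods for smooth and non-smooth linearly constrained derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-low evaluation methods alternate between expensive finite-difference steps and cheap direct-search steps. Under bounds and linear constraints, Royer, Sohab and Vicente proved that $O(\epsilon^{-2})$ successful expensive steps suffice when the objective is smooth. Their bound does not count function evaluations, and their guarantee for non-smooth objectives is only asymptotic.

In this paper, we extend their bound to black-box objectives that are locally smooth perturbations of convex functions, and we count all evaluations. The cost is governed by an effective rank $r_\epsilon$ of the non-smooth part. It equals $1$ for smooth functions and is at most $r+1$ for a hidden $\ell_1$ penalty or maximum of $r$ terms. Without knowing this structure, our method reaches an $\epsilon$-critical point in $O(r_\epsilon\epsilon^{-2})$ expensive steps and $\tilde O(nr_\epsilon\epsilon^{-2})$ evaluations, all at feasible points. In high dimension, the first bound is optimal among deterministic methods, and the second is optimal up to logarithms.

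## 1 Introduction

In derivative-free optimization, the objective is typically computed by a simulation, and the cost of a method is its number of runs. The simulation may fail outside the feasible set. It may also compute maxima or penalties internally, so that the objective has kinks about which the solver knows nothing.

For smooth objectives, finite-difference methods need $O(n\epsilon^{-2})$ evaluations [7], and the order $\epsilon^{-2}$ can be attained with feasible evaluations only [9]. Lower bounds are given in [2, 16]. The same order holds for composite objectives $h(c(x))$ when $h$ is known and the whole vector $c(x)$ is observed [3, 6].

With hidden structure, the available bounds are larger. Randomized smoothing leads to the order $\epsilon^{-4}$ [11, 12]. For weakly convex functions in high dimension, this order is optimal even with subgradients [4, 14]. Cutting planes give $\tilde O(n\epsilon^{-2})$ subgradients [5], hence $\tilde O(n^2\epsilon^{-2})$ function values if these are obtained as in [13]. Zhang and Sra [22] reach the order $\epsilon^{-2}$ with subgradients for piecewise smooth functions. Their bound grows with the number of pieces, which can be $2^r$ for an $\ell_1$ penalty with $r$ terms.

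The full-low evaluation framework [1] is meant to serve smooth and non-smooth problems at once. Royer, Sohab and Vicente [19] extended it to linear constraints. Their Theorem 4.1 bounds the number of successful `Full-Eval` iterations by $O(\epsilon^{-2})$, assuming a Lipschitz gradient, an angle condition on the directions, and accurate gradient estimates. They leave the number of evaluations open. For non-smooth objectives, they prove a limit result under a density assumption.

In this paper, we keep their framework and replace the `Full-Eval` step. We describe non-smoothness by a sequence $\sigma_0\ge\dots\ge\sigma_n=0$, where $\sigma_j$ bounds the size of the kinks once $j$ directions are removed, and we define
$$r_\epsilon=1+\min_{0\le j\le n}\left\{j+\sigma_j^2/\epsilon^2\right\}.\tag{1.1}$$
One method, which does not know the sequence, needs $\tilde O(nr_\epsilon\epsilon^{-2})$ feasible evaluations (Theorem 4.1). For every sequence, this is nearly optimal among deterministic methods in high dimension (Theorem 5.1). The general-purpose orders above correspond to the extreme sequences $\sigma_j=0$ and $\sigma_j=G$. For a hidden composite with $r$ components, we obtain $\tilde O(nr\epsilon^{-2})$ in place of $\tilde O(n^2\epsilon^{-2})$.

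Several ingredients come from earlier work. The cuts are those of non-convex proximal bundle methods [8], and trial points are chosen by a variant of the method of inscribed ellipsoids [21]. The finite differences draw on [5, 13, 15, 18]. The lower bound uses Kerger's resisting oracle for convex functions [10] inside a chain in the style of [2]. The main new element is a penalized ellipsoid subproblem. Its value adapts to $r_\epsilon$ and serves as a potential while the iterate moves.

Section 2 states the problem, and Section 3 describes the method. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2 Linearly constrained optimization and non-smoothness profiles

### 2.1 Problem and assumptions

We minimize $f:\mathbb R^n\to\mathbb R$ over a polyhedron $\mathcal F$, starting from $x_0\in\mathcal F$. The proofs only use that $\mathcal F$ is known, closed and convex. Function values and arithmetic are exact, and norms are Euclidean.

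**Assumption 2.1.** $f\ge f_{\rm low}$ on $\mathcal F$.

**Assumption 2.2.** There are $L>0$ and a *profile* $\sigma_0\ge\dots\ge\sigma_n=0$ with the following property. For each $x\in\mathcal F$, there are a vector $a_x$ and a convex function $h_x:\mathbb R^n\to\mathbb R$ such that:

1. $|f(x+s)-f(x)-a_x^\top s-h_x(s)|\le\frac L2\|s\|^2$ for all $s\in\mathbb R^n$;
2. for each $j$, $|h_x(u)|\le\sigma_j\|u\|$ on some subspace $U$ of dimension $n-j$.

Neither $a_x$ nor $h_x$ is available to the method. Three cases are of particular interest.

- **Smooth functions.** If $\nabla f$ is $L$-Lipschitz, then $h_x=0$ and $r_\epsilon=1$. This is the setting of [19, Theorem 4.1].
- **Hidden composites.** Let $f=\phi+h\circ c$, where $h:\mathbb R^r\to\mathbb R$ is convex and $M$-Lipschitz, $\nabla\phi$ and $c'$ are Lipschitz, and $c'$ is bounded on $\mathcal F$. Take $a_x=\nabla\phi(x)$ and $h_x(s)=h(c(x)+c'(x)s)-h(c(x))$. Then $\sigma_j$ is $M$ times a bound on the $(j+1)$-th singular value of $c'$, and $r_\epsilon\le r+1$. The penalty and minimax problems tested in [19] have this composite form.
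- **Weakly convex functions.** Suppose that $f$ is $G$-Lipschitz and $f+\frac L2\|\cdot\|^2$ is convex. Take $a_x=0$ and $h_x(s)=\inf_z\{f(x+z)+\frac L2\|z\|^2+G\|s-z\|\}-f(x)$. Then $r_\epsilon=1+\min\{n,G^2/\epsilon^2\}$.

Restricting $f$ to the affine hull of $\mathcal F$ preserves both assumptions and does not increase $r_\epsilon$. We therefore suppose that $\mathcal F$ has non-empty interior.

The function $h_x$ is convex and bounded by $\sigma_0\|\cdot\|$, hence $\sigma_0$-Lipschitz. The subgradients of $f$ at $x$ are the vectors $g^*\in a_x+\partial h_x(0)$, and they satisfy
$$-\tfrac L2\|s\|^2\le f(x+s)-f(x)-g^{*\top}s\le2\sigma_0\|s\|+\tfrac L2\|s\|^2.\tag{2.1}$$
In particular, $f+\frac L2\|\cdot\|^2$ is convex on $\mathcal F$.

### 2.2 Optimality measure

As in [4], for $x\in\mathcal F$ we set
$$\hat x=\arg\min_{w\in\mathcal F}\{f(w)+2L\|w-x\|^2\},\qquad\chi(x)=4L\|x-\hat x\|.$$
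Then $f'(\hat x;d)\ge-\chi(x)\|d\|$ for every feasible direction $d$ at $\hat x$. The minimized function is $3L$-strongly convex, so
$$\chi(x)^2\le11L\big(f(x)-f(\hat x)-2L\|\hat x-x\|^2\big).\tag{2.2}$$

In the smooth case, $\chi$ controls the measure $q(x)=\|P_{\mathcal F}[x-\nabla f(x)]-x\|$ of [19]. Indeed, $\hat x=P_{\mathcal F}[\hat x-\nabla f(\hat x)-4L(\hat x-x)]$. For $L\ge1/4$, non-expansiveness of the projection gives
$$q(x)\le\big(1+(4L-1)+L\big)\|x-\hat x\|=\tfrac54\chi(x).$$

## 3 Full-low evaluation framework with cuts

The method maintains an iterate $x$, a decrease threshold $T>0$, and a finite set $\mathcal B$ of cuts. A *$T$-cut at $p\in\mathcal F$* is a function
$$\ell(w)=f(p)+g^\top(w-p)-L\|w-p\|^2-T,$$
where $g$ lies within $\sqrt{2LT}$ of a subgradient at $p$. By (2.1) and $\sqrt{2LT}\|s\|\le\frac L2\|s\|^2+T$, every cut satisfies $\ell\le f$ on $\mathbb R^n$. Section 4.2 shows how to compute a cut at some point of any given feasible cube.

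Let $\underline f=\max_{\ell\in\mathcal B}\ell$, and define the computable quantities
$$\underline e(x)=\min_{w\in\mathcal F}\{\underline f(w)+2L\|w-x\|^2\},\qquad\delta(x)=f(x)-\underline e(x).$$
By (2.2), $\chi(x)^2\le11L\,\delta(x)$.

**Algorithm 1 (Full-low evaluation).** *Input:* $x_0$, $L$, $\epsilon$.

1. Let $\mathcal B$ consist of one $(\epsilon^2/L)$-cut at a point within $\epsilon/L$ of $x_0$. Set $x=x_0$ and $T=T_0=\max\{\epsilon^2/L,\delta(x_0)\}$.
2. Perform `Full-Eval` iterations until one is unsuccessful. We call this sequence a *phase*.
3. If $\delta(x)\le\epsilon^2/(11L)$, return $x$.
4. Perform a `Low-Eval` step, halve $T$, and go to Step 2.

### 3.1 Full-eval step based on inscribed ellipsoids

The quadratic terms cancel in $\ell(w)+L\|w-x\|^2$, so the set
$$Q=\{(w,t)\in\mathbb R^{n+1}:t\ge\underline f(w)+L\|w-x\|^2\}$$
is a polyhedron. For $z=(y,t)$ and $\Sigma\succ0$, let $E(z,\Sigma)=\{z+\Sigma^{1/2}u:\|u\|\le1\}$. Let $\Sigma_w$ be the leading $n\times n$ block of $\Sigma$, and put
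$$V(z)=t+L\|y-x\|^2,\qquad R(\Sigma)=\tfrac LT\operatorname{tr}\Sigma_w-n-\log\big(L^nT^{-n-2}\det\Sigma\big).$$
Our subproblem is
$$\Phi=\min\{V(z)+TR(\Sigma):\ y\in\mathcal F,\ E(z,\Sigma)\subset Q\}.\tag{3.1}$$
It is convex in $(z,\Sigma^{1/2})$ and needs no evaluation of $f$. Only the center of the ellipsoid has to be feasible.

**Algorithm 2 (`Full-Eval` iteration).**

1. Compute a solution $z=(y,t)$, $\Sigma$ of (3.1).
2. Add to $\mathcal B$ a $T$-cut $\ell$ at a point $p\in\mathcal F$ satisfying
$$\|\Sigma^{-1/2}(p-y,0)\|\le\tfrac14,\qquad L\,\big|\|p-x\|^2-\|y-x\|^2\big|\le T.\tag{3.2}$$
3. If $f(p)+2L\|p-x\|^2\le f(x)-T$, the iteration is *successful*. Set $x=p$.
4. Otherwise, it is *null* if $\ell(p)+L\|p-x\|^2\ge t$, and *unsuccessful* if not.

Conditions (3.2) hold in a neighborhood of $y$, and hence throughout some feasible cube.

### 3.2 Low-eval step based on direct search

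The `Low-Eval` step applies a feasible search to $f+2L\|\cdot-x\|^2$, starting from $x$. It may use as many evaluations as the preceding phase. The direct search of [19] is one choice, and projected quasi-Newton trial points are also allowed. The best point $x'$ becomes the iterate, so that
$$f(x')+2L\|x'-x\|^2\le f(x).\tag{3.3}$$
The analysis uses nothing else about this step. The deterministic bound below refers to a deterministic choice of search.

## 4 Convergence Analysis

### 4.1 Rate of convergence

In the first three proofs, we replace $f$ by $f(\sqrt{T/L}\,\cdot)/T$. This makes $L=T=1$, divides the profile by $\sqrt{LT}$, and gives $R(\Sigma)=\operatorname{tr}\Sigma_w-n-\log\det\Sigma$.

We also use *adapted coordinates*. Fix $j$, and let $U$ be the subspace given by Assumption 2.2 at $x$. Write $w-x=(w',u)\in U^\perp\times U$ and $t'=t-f(x)-a_x^\top(w-x)$. This change of variables preserves $\operatorname{tr}\Sigma_w$ and $\det\Sigma$. Since $\underline f\le f$, the set $Q$ contains every point with
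$$t'\ge\sigma_0\|w'\|+\sigma_j\|u\|+\tfrac32\|w-x\|^2.\tag{4.1}$$

We begin by bounding the potential $\Phi$.

**Lemma 4.1.** *Problem (3.1) has a solution, and for every $j$,*
$$\underline e(x)\le\Phi\le f(x)+T\Big(4+\frac{\sigma_j}{\sqrt{LT}}+2j\log\Big(1+\frac{\sigma_0}{\sqrt{LT}}\Big)\Big).$$

**Proof.** Consider the ellipsoid centered at $w=x$, $t'=4+\sigma_j$, with semi-axes $(1+\sigma_0)^{-1}$ along $w'$ and $1$ along $u$ and $t'$. Its points satisfy (4.1), and it has $R\le2j\log(1+\sigma_0)$. This gives the upper bound.

Now let $(z,\Sigma)$ be feasible, and set $\omega=t-\underline f(y)-\|y-x\|^2>0$. A constraint of $Q$ with slack $\omega$ at $z$ has a normal $\nu=(b,-1)$, and $\nu^\top\Sigma\nu\le\omega^2$. The Schur complement $\det\Sigma/\det\Sigma_w$ is the minimum of this quadratic form over all $b$, so it is at most $\omega^2$. The objective of (3.1) is therefore at least
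$$\big[\underline f(y)+2\|y-x\|^2\big]+\big[\omega-2\log\omega\big]+\big[\operatorname{tr}\Sigma_w-n-\log\det\Sigma_w\big].$$
The last two brackets are non-negative, which gives the lower bound.

All three brackets are coercive. On a sublevel set, $y$, $\omega$ and $\Sigma_w$ are thus bounded. So are $t$ and $\Sigma$, because $\nu^\top\Sigma\nu\le\omega^2$, and then $\det\Sigma$ is bounded away from zero. Sublevel sets are compact, and a solution exists. ∎

The next lemma shows that a phase ends with a small gap. The dimension $n$ does not appear in the bound.

**Lemma 4.2.** *After an unsuccessful iteration, for every $j$,*
$$\delta(x)\le30\,T\big(1+j+\sigma_j/\sqrt{LT}\big).$$

**Proof.** Adding a cut cannot increase $\delta$, so we work with the cuts used in (3.1). Let $\underline w$ attain $\underline e(x)$, and let $\underline z=(\underline w,\underline f(\underline w)+\|\underline w-x\|^2)$. Then $\underline z\in Q$ and $V(\underline z)=\underline e(x)$.

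Let $D$ be the flat disc of radius $\sqrt{12}$ in the $u$ coordinates, centered at the point $z^*$ with $w=x$ and $t'=18+\sqrt{12}\,\sigma_j$. By (4.1), $D\subset Q$. By convexity, $Q$ contains $\frac12E(z,\Sigma)+\frac14\underline z+\frac14D$.

Let $\Pi$ be the projector onto the $u$ coordinates. Comparing support functions, with $\sqrt{\alpha^2+\beta^2}\le\alpha+\beta$, shows that this sum contains $E(\hat z,\hat\Sigma)$, where
$$\hat z=\tfrac12z+\tfrac14\underline z+\tfrac14z^*,\qquad\hat\Sigma=\tfrac14\Sigma+\tfrac34\Pi.$$
Thus $(\hat z,\hat\Sigma)$ is feasible for (3.1).

Let $s_1,\dots,s_{n-j}$ be the eigenvalues of the Schur complement in $\Sigma$ of the $(w',t')$ block, which has order $j+1$. The corresponding eigenvalues for $\hat\Sigma$ are $\frac14s_i+\frac34\ge s_i^{1/4}$. Moreover, $\sum_is_i\le\operatorname{tr}\Sigma_w$. It follows that
$$R(\hat\Sigma)-R(\Sigma)\le(j+1)\log4+\tfrac34\sum_i(1-s_i+\log s_i)\le(j+1)\log4.$$
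Optimality of $(z,\Sigma)$ and convexity of $V$ now give
$$V(z)\le\tfrac12V(z)+\tfrac14\underline e(x)+\tfrac14\big(f(x)+18+\sqrt{12}\,\sigma_j\big)+(j+1)\log4.$$
Hence
$$V(z)\le f(x)-\tfrac12\delta(x)+9+\sqrt3\,\sigma_j+3(j+1).$$

On the other hand, both tests of Algorithm 2 failed. Using (3.2), we get
$$t>f(p)-1+\|p-x\|^2>f(x)-2-\|p-x\|^2\ge f(x)-3-\|y-x\|^2.$$
So $V(z)>f(x)-3$, and $\delta(x)\le24+2\sqrt3\,\sigma_j+6(j+1)$. ∎

We now study how each type of step changes the potential.

**Lemma 4.3.** *A null iteration increases $\Phi$ by at least $T/33$.*

**Proof.** Let $(z',\Sigma')$, with $z'=(y',t_1)$, solve (3.1) after the cut is added, and let $\Phi'$ be its value. Both ellipsoids lie in the old polyhedron $Q$. Write $\Sigma'=MM^\top$ and $\Sigma=MS^2M^\top$, with $S$ diagonal and positive definite. Set $\bar z=(z+z')/2$ and $d=z'-z$. We construct $\hat\Sigma$ such that $E(\bar z,\hat\Sigma)\subset Q$ and
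$$\hat\Sigma\preceq\tfrac12(\Sigma+\Sigma')+\tfrac18dd^\top,\qquad\det\hat\Sigma\ge\tfrac{65}{64}\sqrt{\det\Sigma\det\Sigma'}.\tag{4.2}$$

Suppose first that some $S_{ii}\ge2$, and take $\hat\Sigma=M\big(\frac{I+S}2\big)^2M^\top$. The resulting ellipsoid lies in the average of the two ellipsoids. Moreover, (4.2) holds because $(1+s)^2/(4s)$ is at least $1$ for all $s>0$, and at least $9/8$ for $s\ge2$.

Suppose next that $S\preceq2I$, and take $\hat\Sigma=MSM^\top+\frac18dd^\top$. The first part of (4.2) follows from $2S\preceq I+S^2$. For a vector $\nu$, put
$$\alpha=\|SM^\top\nu\|,\quad\alpha'=\|M^\top\nu\|,\quad\beta=\tfrac12\nu^\top d,\quad\gamma=\tfrac12(\alpha'-\alpha).$$
Relative to $\bar z$, the support function of the union of the two ellipsoids at $\nu$ is
$$\max\{\alpha-\beta,\alpha'+\beta\}=\tfrac12(\alpha+\alpha')+|\beta+\gamma|.$$
Its square is at least
$$\alpha\alpha'+\gamma^2+(\beta+\gamma)^2\ge\alpha\alpha'+\tfrac12\beta^2\ge\nu^\top\hat\Sigma\nu,$$
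where the last step uses the Cauchy–Schwarz inequality. Thus $E(\bar z,\hat\Sigma)$ lies in the convex hull of the two ellipsoids, and so in $Q$.

Since the iteration is null, $(p,t)$ is not interior to the new polyhedron. Hence $\|M^{-1}(z'-(p,t))\|\ge1$. By (3.2) and $S\preceq2I$, we also have $\|M^{-1}((p,t)-z)\|\le1/2$. Therefore $\|M^{-1}d\|\ge1/2$ and $d^\top(MSM^\top)^{-1}d\ge1/8$. The rank-one determinant formula gives the second part of (4.2).

Finally, $V(\bar z)=\frac12(V(z)+V(z'))-\frac14\|y'-y\|^2$. The last term absorbs the contribution $\frac18\|y'-y\|^2$ of $\frac18dd^\top$ to the trace. Thus $\Phi\le\frac12(\Phi+\Phi')-\log\frac{65}{64}$, and $\Phi'-\Phi\ge2/65$. ∎

**Lemma 4.4.** *A successful iteration decreases $\Phi$ by at most $3(f(x)-f(p))$. A `Low-Eval` step satisfies $\delta(x')\le3\delta(x)+f(x)-f(x')$.*

**Proof.** Consider moving $x$ to $x+d$ with the cuts fixed. The new polyhedron is the image of $Q$ under the affine shear
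$$(w,t)\mapsto\big(w,\ t+L\|w-x-d\|^2-L\|w-x\|^2\big),$$
which preserves $R$. In both (3.1) and the problem defining $\underline e$, the move therefore adds
$$2L\big(\|y-x-d\|^2-\|y-x\|^2\big)$$
to the objective, where $y$ denotes the variable in $\mathcal F$.

Both objectives remain convex after subtracting $L\|y\|^2$. They thus exceed their minimum by at least $L\|y-y^*\|^2$, where $y^*$ is optimal. Minimizing over $y$, we find that the optimal value decreases by at most
$$4L(y^*-x)^\top d+2L\|d\|^2\le2L\|y^*-x\|^2+4L\|d\|^2.\tag{4.3}$$

At a successful iteration, $d=p-x$. By (3.2), the right-hand side is at most $2T+6L\|d\|^2\le3(f(x)-f(p))$. The added cut cannot decrease $\Phi$.

For $\underline e$, the growth bound at $y=x$ gives $L\|y^*-x\|^2\le\delta(x)$. By (3.3), $4L\|d\|^2\le2(f(x)-f(x'))$. Substituting into (4.3) proves the second claim. ∎

These lemmas yield the main result.

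**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\epsilon>0$, and set*
$$\kappa=L(f(x_0)-f_{\rm low})\epsilon^{-2},\qquad\Lambda=\log(2+\sigma_0/\epsilon).$$
*Algorithm 1 evaluates $f$ only in $\mathcal F$ and returns a point with $\chi(x)\le\epsilon$. For an absolute constant $C$, the number of `Full-Eval` iterations of all types is at most*
$$N=C\,r_\epsilon(\kappa+\Lambda^2),$$
*and the total number of function evaluations is at most*
$$C\,nN\log\big(2+\sqrt n\,\sigma_0/\epsilon\big).$$
*With the random option of Algorithm 3, the expected number of evaluations is at most $CnN$.*

**Proof.** Write $r=r_\epsilon$ and $\Delta=f(x_0)-f_{\rm low}$, and let $j$ attain the minimum in (1.1). Then $1+j\le r$, $\sigma_j\le\epsilon\sqrt r$, and $r\le1+\sigma_0^2/\epsilon^2$. Put $T_*=\epsilon^2/(400^2Lr)$.

By Lemma 4.2, a phase with $T\le T_*$ ends with
$$\delta\le30(400^{-2}+400^{-1})\epsilon^2/L\le\epsilon^2/(11L),$$
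and the method stops. Hence every phase has $T\ge T_*/2$. For such $T$, Lemmas 4.1 and 4.2 give $\Phi-f(x)\le O(r\Lambda T)$ throughout the phase and $\delta=O(rT)$ at its end.

*Length of a phase.* Suppose that a phase starts with gap $\delta_{\rm in}$ and decreases $f$ by $\Delta_1$. It has at most $\Delta_1/T$ successful iterations.

The quantity $\Phi-f(x)$ starts at or above $-\delta_{\rm in}$, by Lemma 4.1. Successful iterations lower it by at most $2\Delta_1$ in total, by Lemma 4.4. Each null iteration raises it by at least $T/33$. The phase is therefore finite, and its length is
$$O\big((\Delta_1+\delta_{\rm in})/T+r\Lambda\big).$$
In the first phase, $\delta_{\rm in}\le T$. In later phases, Lemma 4.4 gives $\delta_{\rm in}\le O(rT)+\Delta_2$, where $\Delta_2$ is the decrease made by the preceding `Low-Eval` step. All these decreases sum to at most $\Delta$. With $P$ phases, the number of iterations is thus
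$$O(\Delta/T_*+r\Lambda P)=O(r\kappa+r\Lambda P).$$

*Number of phases.* Let $\ell$ be the initial cut, computed at $p$. The upper inequality in (2.1) gives, for $w\in\mathcal F$,
$$\ell(w)\ge f_{\rm low}-(2\sigma_0+2\epsilon)\|w-p\|-\tfrac32L\|w-p\|^2-\epsilon^2/L.$$
We add $2L\|w-x_0\|^2$, use $\|w-p\|\le\|w-x_0\|+\epsilon/L$, and minimize over $\|w-x_0\|$. This gives $T_0\le\Delta+(2\sigma_0+5\epsilon)^2/L$. Consequently,
$$P\le1+\log_2(2T_0/T_*)=O\big(\Lambda+\log(2+\kappa)\big).$$
Since $\Lambda\log(2+\kappa)=O(\Lambda^2+\kappa)$, the iteration bound follows.

*Evaluations.* Each `Full-Eval` iteration computes one cut. By Proposition 4.1 below and $T\ge T_*/2$, a cut costs $O(n\log(2+\sqrt n\,\sigma_0/\epsilon))$ feasible evaluations. With the random option, it costs $O(n)$ in expectation, conditionally on the past. The `Low-Eval` steps at most double the total. ∎

For smooth $f$ and $L\ge1/4$, we reach $q(x)\le\epsilon$ within $O(n(1+\kappa))$ evaluations in all. This has the order of [19, Theorem 4.1], with every evaluation counted and no assumption on directions or gradient estimates. For a hidden composite with $r$ components, the order $\epsilon^{-2}$ persists, and the number of iterations grows by a factor $O(r)$. If $\sigma_j\asymp(j+1)^{-a}$ with $a>0$, then $O(\epsilon^{-2-2/(1+2a)})$ iterations suffice in every dimension. No bound depends on the number or conditioning of the constraints.

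If the stopping test is removed, Lemma 4.2 shows that $\chi\to0$ along the iterates that end phases. Since $\chi$ is continuous, all their limit points are stationary. No density assumption as in [19, Theorem 4.2] is needed.

### 4.2 Computing cuts with finite differences

Near a kink, ordinary finite differences need not approximate any subgradient. We therefore treat the coordinates one after another, on decreasing scales. Let $\phi=f+\frac L2\|\cdot\|^2$ and $\eta=\sqrt{LT/(2n)}$. The *slope* of a univariate function on an interval means its secant slope.

**Algorithm 3 (Computation of a cut).** *Input:* a cube $p^0+[-\alpha_0,2\alpha_0]^n\subset\mathcal F$, shrunk so that $\alpha_0\le\eta/(5L)$.

For $i=1,\dots,n$, let $\varphi(s)=\phi(p^{i-1}+se_i)$ and do the following.

1. Let $\Gamma_i$ be the slope of $\varphi$ on $[\alpha_{i-1},2\alpha_{i-1}]$ minus its slope on $[-\alpha_{i-1},0]$. Set $I=\big[0,\frac{\eta\alpha_{i-1}}{n(2\eta+\Gamma_i)}\big]$.
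2. *Random option:* split $I$ into $\lceil1+\Gamma_i/\eta\rceil$ equal parts, and replace $I$ by a uniformly random one.
3. Split $I$ into five equal parts, with slopes $d_1\le\dots\le d_5$. Replace $I$ by the second part if $d_3-d_1\le d_5-d_3$, and by the fourth otherwise. Repeat this step until $\min\{d_3-d_1,d_5-d_3\}\le\eta$.
4. Let $s_i$, $\alpha_i$ and $\gamma_i$ be the midpoint, half-length and slope of $I$. Set $p^i=p^{i-1}+s_ie_i$.

*Output:* $p=p^n$, $f(p)$, and $g=\gamma-Lp$.

**Proposition 4.1.** *Algorithm 3 evaluates $f$ only in the cube and yields a $T$-cut at $p$. It uses $O(n\log(2+\sigma_0/\eta))$ evaluations. With the random option, it uses $O(n)$ in expectation.*

**Proof.** The steps $\alpha_i$ decrease and each coordinate is moved once, so all points lie in the cube.

By Assumption 2.2 at $p^{i-1}$, $\varphi$ is the sum of an affine function, a $\sigma_0$-Lipschitz function, and a remainder with values in $[0,Ls^2]$. Hence $\Gamma_i\le2\sigma_0+5L\alpha_{i-1}\le2\sigma_0+\eta$.

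Let $o(I)$ be the variation of the derivative of the convex function $\varphi$ over the interior of $I$. Initially $o(I)\le\Gamma_i$. After a pass through Step 3, the new value of $o$ is at most $\min\{d_3-d_1,d_5-d_3\}$, which is at most half the old value. There are thus at most $1+\log_2(1+o(I)/\eta)$ passes. The random option gives $\mathbb E\,o(I)\le\eta$, and so at most two passes in expectation.

It remains to check accuracy. Let $g^*$ be a subgradient at $p$, and let $\gamma^*=g^*+Lp$. The final interval has $o(I)\le\eta$, so
$$\phi(p^i\pm\alpha_ie_i)\le\phi(p^i)\pm\alpha_i\gamma_i+\alpha_i\eta.$$
Moreover, $\phi(p)-\phi(p^i)=\sum_{k>i}s_k\gamma_k'$, where $\gamma'_k$ is a slope with $|\gamma_k'-\gamma_k|\le\Gamma_k$. The subgradient inequality for $\phi$ at $p$, applied to the points $p^i\pm\alpha_ie_i$, gives
$$\alpha_i|\gamma_i^*-\gamma_i|\le\alpha_i\eta+\sum_{k>i}s_k\big(|\gamma_k^*-\gamma_k|+\Gamma_k\big).$$
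For $k>i$, we have $s_k(2\eta+\Gamma_k)\le\eta\alpha_i/n$. Backward induction yields $|\gamma_i^*-\gamma_i|\le2\eta$ for all $i$. Thus $\|g-g^*\|\le\sqrt{2LT}$. ∎

## 5 Lower bounds

In this section, $\mathcal F=\mathbb R^n$ and $x_0=0$. We allow any deterministic method, and we give it the parameters of Assumptions 2.1 and 2.2. A query returns the exact value of $f$. A *full* query also returns a subgradient chosen by the oracle. We may suppose that no query is repeated.

### 5.1 A family of minimax problems

Fix integers $K\ge1$ and $1\le m\le n/2$, and let $d=n-m+1$. We identify $\mathbb R^n$ with the pairs $(v,w)\in\mathbb R^m\times\mathbb R^d$ such that $\sum_iv_i=0$.

Let $\beta:\mathbb R^d\to[0,1]$ be a smooth radial function, equal to $1$ for $\|w\|\le1/8$ and to $0$ for $\|w\|\ge1/4$. We choose it with gradient and Hessian bounded in norm by an absolute constant $b$. Set
$$\tau=\frac1{32(1+b)},\quad\epsilon_0=\frac\tau{100},\quad\zeta=\frac{\epsilon_0}{\sqrt K},\quad\varrho=8(b+2)\sqrt K.$$
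Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,2\max\{s-\zeta,0\}\}$.

An instance consists of orthonormal vectors $\xi_1,\dots,\xi_K\in\mathbb R^d$ and vectors $a_{k,i}$ of norm at most $1$, such that
$$\frac1m\sum_{i=1}^m\xi_k^\top a_{k,i}\ge\frac1{30}\qquad(k=1,\dots,K).\tag{5.1}$$
For $I\subset\{1,\dots,K\}$, let $p_I=\sum_{k\in I}\xi_k$. If $I$ is a proper subset, let $k(I)$ be the first index missing from it. Define
$$H(w)=\tfrac12\|w\|^2-\beta(w/\varrho)\sum_k\psi(\xi_k^\top w),\qquad B_i(w)=\sum_{I\text{ proper}}\beta(w-p_I)\,a_{k(I),i}^\top(w-p_I),$$
$$f=\max_{1\le i\le m}f_i,\qquad f_i(v,w)=\sqrt m\,v_i+H(w)-\tau B_i(w).$$

**Lemma 5.1.** *We have $f(0)=0$ and $f\ge-K$. Assumption 2.2 holds with $L=5$, $\sigma_j=2\sqrt m$ for $j\le m-2$, and $\sigma_j=0$ for $j\ge m-1$. If $\|w\|>\varrho$ or $|\xi_K^\top w|\le\zeta$, then $\chi(v,w)>\epsilon_0$.*

**Proof.** The sum $\sum_k\psi(\xi_k^\top w)$ lies in $[0,\sqrt K\|w\|]$. Its gradient is $2$-Lipschitz and has norm at most $\sqrt K$. By the product rule, $\nabla H$ is $4$-Lipschitz and $\|\nabla H(w)-w\|\le(1+b/4)\sqrt K$. Also, $H\ge-K/2$.

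The terms of $B_i$ have disjoint supports. Hence $|B_i|\le1/4$, $\tau\|\nabla B_i\|\le1/32$, and $\tau\nabla B_i$ is $1$-Lipschitz. Averaging the $f_i$ gives $f\ge-K$. For Assumption 2.2, take $a_x=\nabla f_1(x)$ and
$$h_x(s)=\max_i\{f_i(x)-f(x)+(\nabla f_i(x)-\nabla f_1(x))^\top s\}.$$
This function is $2\sqrt m$-Lipschitz and vanishes on a subspace of codimension $m-1$.

Now suppose that $f$ has a subgradient of norm at most $\epsilon_0$ at $(v,w)$. Then there are convex weights $\lambda$ with
$$\|\lambda-\mathbf 1/m\|_1\le\sqrt m\,\|\lambda-\mathbf 1/m\|\le\epsilon_0,\qquad\Big\|\nabla H(w)-\tau\sum_i\lambda_i\nabla B_i(w)\Big\|\le\epsilon_0.$$
It follows that $\|\nabla H(w)\|\le1/16$, and so $\|w\|<\varrho/8$. In that region $\beta(w/\varrho)=1$. Since $|s-\psi'(s)|\ge\operatorname{dist}(s,\{0,1\})-2\zeta$, some $I$ satisfies
$$\|w-p_I\|\le1/16+2\zeta\sqrt K<1/8.$$

Suppose that $I$ is proper, and let $k=k(I)$. Then $\nabla B_i(w)=a_{k,i}$ and $\xi_k^\top\nabla H(w)\le\zeta$. By (5.1),
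$$-\epsilon_0\le\zeta-\tau(1/30-\epsilon_0)\le-\tfrac43\epsilon_0,$$
a contradiction. Therefore $I=\{1,\dots,K\}$ and $\xi_K^\top w>7/8$.

A point with $\chi\le\epsilon_0$ lies within $\epsilon_0/20$ of a point with such a subgradient. This proves the last claim. ∎

### 5.2 A resisting oracle

Consider unknown vectors $a_1,\dots,a_m$ in the unit ball of $\mathbb R^d$. A query $(b_1,\dots,b_m,u)$ returns $\max_i(b_i+a_i^\top u)$. A full query also reveals a maximizing index and its vector. The next lemma adapts Kerger's argument [10], using Gaussian measure in place of volume. We write $Z$ for a standard Gaussian vector.

**Lemma 5.2.** *Let $d\ge23$. One can answer up to $dm/(128\log(2m))$ queries, at most $m/4$ of them full, so that the following holds at all times. There are non-empty compact convex subsets $A_i$ of the unit ball such that every element of $A_1\times\dots\times A_m$ is consistent with the answers, and*
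$$\bar h(\xi)=\frac1m\sum_i\max_{a\in A_i}a^\top\xi\qquad\text{satisfies}\qquad\mathbb E\,\bar h(Z)\ge\sqrt d/12.$$

**Proof.** Rescale the ball to radius $\sqrt{2d}$. It then suffices to prove $\mathbb E\,\bar h(Z)\ge d/8$. For a convex set $A$ of dimension $k$, let
$$\mu(A)=(2\pi)^{-k/2}\int_Ae^{-\|a\|^2/2}\,da,$$
where the integral is over its affine hull. Initially each $A_i$ is the ball, and $\mu(A_i)\ge1/2$ by Markov's inequality.

Given a query, let $\theta_i$ be the level that $b_i+a^\top u$ exceeds on a fraction $1/(2m)$ of the mass of $A_i$. If this function is constant on $A_i$, let $\theta_i$ be its value. Answer $\theta=\max_i\theta_i$, attained at an index $i^*$. Intersect $A_{i^*}$ with $\{b_{i^*}+a^\top u=\theta\}$, and every other $A_i$ with $\{b_i+a^\top u\le\theta\}$. For a full query, also reduce $A_{i^*}$ to one of its points and reveal it. These operations preserve consistency.

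A set with $i\ne i^*$ keeps its dimension and at least a fraction $1-1/(2m)$ of its mass. We claim that intersecting $A=A_{i^*}$ with the hyperplane either changes nothing, or removes one dimension and retains at least a fraction $1/m$ of $\mu(A)$.

In the non-constant case, let $e$ be the unit normal of the slice within the affine hull of $A$. Under the normalized measure on $A$, the variable $e^\top a$ has density
$$\pi_A(s)=\frac{\mu(A\cap\{e^\top a=s\})}{\sqrt{2\pi}\,\mu(A)}.$$
Marginals of log-concave functions are log-concave [17], so $\pi_A(s)e^{s^2/2}$ is log-concave. At the slicing level $s$, there is thus $\lambda\in\mathbb R$ with $\pi_A(s+x)\le\pi_A(s)e^{\lambda x-x^2/2}$ for all $x$. Integrating over a half-line on which $\lambda x\le0$ gives $1/(2m)\le\pi_A(s)\sqrt{2\pi}/2$. This proves the claim.

After $N$ queries, at least $m/2$ indices have never been revealed and have been sliced at most $4N/m$ times. For each of them, $k=\dim A_i\ge d/2$. Using $(1-\frac1{2m})^m\ge\frac12$, we also get
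$$\mu(A_i)\ge\tfrac12(2m)^{-4N/m}\ge\tfrac12e^{-d/32}\ge e^{-d/16}.$$
Translate such a set orthogonally into its direction space, and call the result $A$. Its $k$-dimensional Gaussian measure is at least $\mu(A_i)$.

Talagrand's inequality [20] implies that a set $A\subset\mathbb R^k$ of Gaussian measure $\gamma(A)$ satisfies $\mathbb E\operatorname{dist}(Z,A)^2\le2\log(1/\gamma(A))$. Here the right-hand side is at most $d/8\le k/4$. Taking the point of $A$ nearest to $Z$ yields
$$\mathbb E\max_{a\in A}a^\top Z\ge k-\sqrt k\,\sqrt{k/4}\ge d/4.$$
Translation does not affect this expectation. The other indices contribute non-negative expectations, so $\mathbb E\,\bar h(Z)\ge d/8$. ∎

### 5.3 Optimality of the rate

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon>0$ satisfy $\kappa=L\Delta\epsilon^{-2}\ge C$, let $n\ge2$ satisfy $n\ge C\kappa^2\log n$, and fix any profile. Suppose that a deterministic method returns a point with $\chi\le\epsilon$ for every $f$ satisfying Assumptions 2.1 and 2.2 with $f(0)-f_{\rm low}\le\Delta$. Then, on one such $f$, it makes at least*
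$$c\,r_\epsilon\kappa\ \text{ full queries}\qquad\text{or}\qquad c\,\frac{n\,r_\epsilon\kappa}{\log(1+r_\epsilon)}\ \text{ queries in total}.$$

**Proof.** *Parameters.* We rescale the family of Section 5.1, multiplying lengths by $5\epsilon/(\epsilon_0L)$ and values by $5\epsilon^2/(\epsilon_0^2L)$. This turns the constants $5$ and $\epsilon_0$ into $L$ and $\epsilon$. The choice $K=\lfloor\epsilon_0^2\kappa/5\rfloor$ makes the initial gap at most $\Delta$.

Let $m\le n/2$ be the largest integer such that $m=1$ or $\sigma_{m-2}\ge2\sqrt m\,\epsilon/\epsilon_0$. By Lemma 5.1, the rescaled functions admit the given profile. By maximality, either $m+1>n/2$ or $\sigma_{m-1}<2\sqrt{m+1}\,\epsilon/\epsilon_0$. In both cases, (1.1) gives $r_\epsilon=O(m)$. We now return to the units of Section 5.1.

*Stages.* We build the instance in $K$ stages. During stage $k$, the vectors $\xi_l$ and $a_{l,i}$ with $l<k$ are fixed. We will ensure that each point queried up to the end of stage $k$ satisfies
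$$\|w\|>\varrho\qquad\text{or}\qquad|\xi_l^\top w|\le\zeta\ \text{ for all }l\ge k.\tag{5.2}$$
In the first case, $H=\frac12\|w\|^2$ and $B_i=0$ near $w$. In the second, $\psi$ and $\psi'$ vanish at $\xi_l^\top w$ for $l\ge k$. Moreover, $w$ is then at distance at least $1-\zeta$ from each $p_I$ with $I\not\subset\{1,\dots,k-1\}$.

In both cases, $f_i(v,w)=b_i+a_{k,i}^\top u$, where $b_i$ and $u$ are determined by the vectors already fixed. The gradient of $f_i$ depends only on those vectors and on $a_{k,i}$. We can therefore answer the queries of stage $k$ with a fresh copy of the oracle of Lemma 5.2.

*Closing a stage.* The stage is closed when a query arrives that would exceed one of the two budgets of Lemma 5.2. We count this query in the stage. Before answering it, we choose $\xi_k$ and the $a_{k,i}$ as follows.

There are at most $n^3$ points queried so far, including this one. Let $Z'$ be the projection of $Z$ onto the orthogonal complement of $\xi_1,\dots,\xi_{k-1}$. Since $\bar h$ is $1$-Lipschitz, $\bar h(Z')$ has mean at least $\sqrt d/12-\sqrt K$. Its variance is at most $1$, by the Gaussian Poincaré inequality. For large $C$, the following events have probabilities at least $9/10$, $3/4$ and $3/4$, respectively:

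- $\bar h(Z')\ge\sqrt d/15$;
- $\|Z'\|\le2\sqrt d$;
- $|w^\top Z'|\le\varrho\sqrt{2\log(8n^3)}$ for every queried point with $\|w\|\le\varrho$.

Choose an outcome in all three, and set $\xi_k=Z'/\|Z'\|$. Then $\bar h(\xi_k)\ge1/30$. Choosing $a_{k,i}\in A_i$ to maximize $a^\top\xi_k$ gives (5.1).

Since $\|Z'\|\ge\bar h(Z')\ge\sqrt d/15$, each queried point with $\|w\|\le\varrho$ satisfies
$$|\xi_k^\top w|\le15\varrho\sqrt{2\log(8n^3)/d}\le\zeta.$$
The last inequality follows from $d\ge n/2$ and $n\ge CK^2\log n$. As this holds at every closing, (5.2) is satisfied, and all answers agree with the final instance.

*Counting.* Suppose that the method stops before stage $K$ is closed. We add its output to the list of points and close the remaining stages in the same way. The output then has $\|w\|>\varrho$ or $|\xi_K^\top w|\le\zeta$. By Lemma 5.1, it is not a valid answer.

Hence all $K$ stages are closed. At least $K/2$ of them contain more than $m/4$ full queries each, or at least $K/2$ contain more than $dm/(128\log(2m))$ queries each. The bounds $K=\Omega(\kappa)$, $d\ge n/2$ and $m=\Omega(r_\epsilon)$ complete the proof. ∎

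A single full query yields a cut. Thus, in the range of Theorem 5.1 and for $\kappa\ge\Lambda^2$, the deterministic complexity is $\Theta(r_\epsilon\kappa)$ when all queries are full. With function values alone, it is $nr_\epsilon\kappa$ up to logarithmic factors. Algorithm 1 attains both bounds for every profile.

## 6 Conclusions

We have extended the smooth complexity bound of [19] to a bound on all function evaluations for a large class of non-smooth black boxes. The method samples only feasible points and adapts to the effective rank of the kinks. In high dimension, no deterministic method does better by more than logarithmic factors.

The result concerns a new `Full-Eval` step, not the projected BFGS step of [19]. It requires an upper bound $L$, as does the criticality step of [19]. It also relies on exact values, since the steps of Algorithm 3 can be very small, and we have not tested it numerically. Noisy values, randomized lower bounds, and the remaining logarithmic gap are not treated here.

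## References

1. A. S. Berahas, O. Sohab, and L. N. Vicente. Full-low evaluation methods for derivative-free optimization. *Optim. Methods Softw.*, 38:386–411, 2023.
2. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.
3. D. Davar and G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. Preprint, 2024.
4. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.
5. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.
6. R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 26, 2016.
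7. G. N. Grapiglia. Worst-case evaluation complexity of a derivative-free quadratic regularization method. *Optim. Lett.*, 18, 2024.
8. W. Hare and C. Sagastizábal. A redistributed proximal bundle method for nonconvex optimization. *SIAM J. Optim.*, 20, 2010.
9. M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. arXiv:2111.05443.
10. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
11. G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Mach. Learn. Res.*, 25, 2024.
12. V. Kungurtsev and F. Rinaldi. Zero order stochastic weakly convex composite optimization. arXiv:2002.08083.
13. Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Proc. COLT*, 2018.
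14. J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
15. Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Math. Program.*, 104, 2005.
16. Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
18. V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 59, 1996.
19. C. W. Royer, O. Sohab, and L. N. Vicente. Full-low evaluation methods for bound and linearly constrained derivative-free optimization. arXiv:2310.00755.
20. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
21. S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 37, 1988.
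22. Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.
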